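# Optimal Tiering from a Single Exchange Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main result of Leung, Quadrianto, Smola and Tsioutsiouliklis on tiering. The Lagrangian relaxation has an integral solution, that solution is optimal for the capacities it occupies, and it can be found from a convex program with one variable per document. The proof rests on a one-line inequality for the truncated sum of two minimizers. Adding a minimizer to itself gives integrality, and adding it to its neighbor decouples the tiers. We also correct two auxiliary statements of the original paper.

## 1 Introduction

Parametric flow problems are tractable because their relaxations are integral and their solutions are nested. Leung et al. [1] use this structure to distribute web pages over the storage tiers of a search engine. Their result is a chain of lemmas: integrality and optimality for the observed capacities (their Lemma 3), normalization of the parameters (Lemmas 5 and 6), and reduction to one variable per page (Lemma 7). We take this chain as the main theorem. The choice of multipliers and the online solver are separate matters, which we do not revisit.

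Integrality and nestedness are normally proved by two different arguments. We obtain both from one inequality. The only outside fact we use is that a linear function attains its minimum on a nonempty compact set.

Lemma numbers for [1] refer to its supplementary material. Our programs (IP), (LP) and (CP) correspond to its (4), (5) and (8), written out in the form that the supplement's proofs use.

## 2 The Tiering Problem

Let $D$ and $Q$ be finite sets of documents and queries. Query $q$ has value $v_q>0$ and needs a nonempty set $D_q\subseteq D$. There are $k\ge2$ tiers, and the index $t$ runs over $1,\dots,k-1$. Passing from tier $t$ to tier $t+1$ costs $p_t>0$, and the first $t$ tiers together hold at most $C_t$ documents. Subject to these capacities, we seek $z\in\{1,\dots,k\}^D$ minimizing

$$\sum_q v_q\sum_{t<u_q}p_t,\qquad\text{where } u_q:=\max_{d\in D_q}z_d .$$

### 2.1 Background

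Once capacities are replaced by prices, tiering becomes a selection or closure problem [2, 3] on an order polytope [4]. The proof in [1] cites total unimodularity for integrality and uses Lagrange multipliers of the ordering constraints for normalization.

The shortest route we know from the literature has two ingredients. Threshold rounding writes a fractional point as the average of its level sets, which gives integrality [5, 6]. Exchanging two minimizers for their maximum and minimum gives nestedness [7]; see also [8]. Chambolle [9] combines the two for total variation, and the threshold theorem of Hochbaum and Queyranne [10] treats general convex costs under order constraints. Recent work on the two-tier Lagrangian also obtains the two properties from separate results [11].

Our proof is the exchange argument of Topkis [7] with one change. We replace the maximum and minimum by

$$\min(1,w+w')\qquad\text{and}\qquad\max(0,w+w'-1).$$

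The argument is no longer than before. However, the usual exchange says nothing when $w=w'$, whereas this one then yields integrality. The first ingredient can therefore be dropped.

These operations are the Łukasiewicz connectives, and it is well known that they add up to $w+w'$ [12]. For $w=w'$ they give a familiar proof that extreme monotone functions are binary; see, e.g., [13, Ch. 2]. The passage from prices back to capacities is Everett's argument [14]. Our contribution is the observation that one inequality gives the whole theorem. For integrality in isolation, the classical arguments are about as short as ours.

### 2.2 Integer Linear Program

Inequalities, minima, maxima and rounding of vectors are entrywise. As in [1], let $x_{dt}$ indicate $z_d>t$ and let $y_{qt}$ indicate $u_q>t$. Write $w=(x,y)$, with columns $w_t=(x_t,y_t)$, and put

$$P:=\{(\xi,\eta)\in[0,1]^D\times[0,1]^Q:\ \xi_d\le\eta_q\text{ whenever }d\in D_q\}.$$

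Call $w$ *feasible* if every $w_t$ lies in $P$ and $w_1\ge\dots\ge w_{k-1}$. For a given $x$, the smallest feasible $y$ is

$$y_{qt}=\max_{d\in D_q}x_{dt}.\tag{1}$$

Binary feasible points satisfying (1) correspond bijectively to assignments, via $z=1+\sum_t x_t$. With $\bar C_t:=|D|-C_t$, the tiering problem is therefore

$$\text{minimize } v^\top yp\ \text{ over binary feasible } w\text{ with }\sum_d x_{dt}\ge\bar C_t\text{ for all }t.\tag{IP}$$

## 3 Convex Programming

### 3.1 Truncated Sums

By an *order polytope* we mean a subset of a finite-dimensional cube $[0,1]^I$ defined by inequalities of the form "coordinate $i$ is at most coordinate $j$". It is compact and contains $0$. Both $P$ and the set of feasible points are order polytopes.

**Lemma 1** *Let $c\le c'$, and let $w$ and $w'$ minimize $\langle c,\cdot\rangle$ and $\langle c',\cdot\rangle$, respectively, over the same order polytope. Then $\min(1,w+w')$ also minimizes $\langle c,\cdot\rangle$ over it.*

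### 3.2 Relaxation and Variable Reduction

Given prices $\lambda_t\ge0$, put $\mu_t:=\lambda_t/p_t$ and $c_t:=(-\mu_t\mathbf 1,\,v)\in\mathbb R^D\times\mathbb R^Q$. The relaxation of (IP) is

$$\text{minimize } v^\top yp-\mathbf 1^\top x\lambda=\sum_t p_t\langle c_t,w_t\rangle\ \text{ over feasible } w.\tag{LP}$$

Every solution satisfies (1), since $v_qp_t>0$.

Let $\operatorname{clip}(r):=\min(1,\max(0,r))$ and $f(s):=-\sum_t\mu_t\operatorname{clip}(s-t)$. The function $f$ has slope $-\mu_t$ on $[t,t+1]$, so it is convex on $[1,k]$ when $\mu$ is nonincreasing. The reduced program is

$$\text{minimize } \Phi(z):=\sum_q v_q\max_{d\in D_q}z_d+\sum_d f(z_d)\ \text{ over } z\in[1,k]^D.\tag{CP}$$

The *code* $W(z)$ of $z\in[1,k]^D$ is the point with entries

$$x_{dt}=\operatorname{clip}(z_d-t),\qquad y_{qt}=\operatorname{clip}(u_q-t),$$

where again $u_q=\max_{d\in D_q}z_d$. It is feasible because $\operatorname{clip}$ is nondecreasing. For integral $z$ it is the encoding of Section 2.2.

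**Theorem 2**

*(a) For every $\lambda\ge0$, (LP) has a binary solution, obtained by rounding up any solution. Every binary solution $(x^*,y^*)$ solves (IP) for $\bar C_t=\sum_d x^*_{dt}$.*

*(b) Let $\mu$ be nonincreasing. A feasible $w$ solves (LP) if and only if each $w_t$ minimizes $\langle c_t,\cdot\rangle$ over $P$. In particular, the solutions depend on $(p,\lambda)$ only through $\mu$.*

*(c) Let $\mu$ be nonincreasing. Then $z$ solves (CP) if and only if $W(z)$ solves (LP). Every binary solution of (LP) is the code of an integral solution of (CP).*

Part (a) contains Lemma 3 of [1]. Part (c) contains its Lemma 7, whose setting is $p_t=1$ and nonincreasing $\lambda$. In that setting the two optimal values differ only by the constant $\sum_q v_q$, by (2) below.

Note that $\lceil W(z)\rceil=W(\lceil z\rceil)$. So for nonincreasing $\mu\ge0$, rounding up any solution of (CP) gives a tiering that is optimal for the capacities it occupies, for all positive penalties $p$ at once.

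### 3.3 Monotone Prices

Restricting attention to nonincreasing $\mu$ loses no solutions. This is the role of Lemma 6 of [1], which we make precise as follows.

**Lemma 3** *Let $w$ solve (LP) for some $\lambda\ge0$. Then $w$ also solves (LP) for some $\bar\lambda\ge0$ with $\bar\lambda_t/p_t$ nonincreasing. If $\sum_d x_{dt}$ is strictly decreasing in $t$, then $\lambda_t/p_t$ is itself nonincreasing.*

Lemma 5 of [1] asserts the last sentence of Theorem 2(b) without assuming that $\mu$ is nonincreasing. By Lemma 3, that assumption is automatic if some binary solution leaves no middle tier empty. In general it cannot be omitted.

**Example 1** Take $k=3$, one document and one query of value $1$, so that $y=x$ at an optimum. For $p=(2,1)$ and $\lambda=(1,3)$ we minimize $x_1-2x_2$ over $1\ge x_1\ge x_2\ge0$, and the only solution is $(1,1)$. Tripling both $p_1$ and $\lambda_1$ changes the objective to $3x_1-2x_2$, whose only minimizer is $(0,0)$.

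## 4 Extensions

Lemma 10 of [1] claims that integrality persists when the query costs become $\sum_S\max_{d\in S}h_S(z_d)$, where each $h_S$ is convex and piecewise linear with integer breakpoints. The main theorem does not depend on this claim, which needs a further hypothesis.

**Example 2** Take $k=3$, $\lambda=0$ and $h(s)=2\max(0,2-s)+\max(0,s-2)$. The objective

$$z_a-2z_b+\max(h(z_a),h(z_b))$$

has the form allowed in [1], with sets $\{a\}$, $\{b\}$ and $\{a,b\}$. It is at least $-3$ when $z_b\le2$. At $(1,3)$, $(2,3)$ and $(3,3)$ it equals $-3$, $-3$ and $-2$. At $(3/2,3)$ it equals $-7/2$, so no minimizer is integral.

Monotonicity repairs the statement. Sets may be repeated below, so the terms $f(z_d)$ are covered as singletons.

**Lemma 4** *Let $S$ range over a finite family of nonempty subsets of $D$. Let $h_S:[1,k]\to\mathbb R$ be affine on every $[t,t+1]$, and monotone if $|S|>1$. Then $\sum_S\max_{d\in S}h_S(z_d)$ has an integral minimizer on $[1,k]^D$.*

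## 5 Proofs

**Lemma 1** *Let $c\le c'$, and let $w$ and $w'$ minimize $\langle c,\cdot\rangle$ and $\langle c',\cdot\rangle$, respectively, over the same order polytope. Then $\min(1,w+w')$ also minimizes $\langle c,\cdot\rangle$ over it.*

**Proof** Put $a=\min(1,w+w')$ and $b=\max(0,w+w'-1)$. Each is obtained by applying a nondecreasing map $[0,2]\to[0,1]$ to the entries of $w+w'$, so both lie in the polytope. Since $a-w=w'-b\ge0$,

$$\langle c,a-w\rangle\le\langle c',a-w\rangle=\langle c',w'-b\rangle\le0.\qquad\blacksquare$$

**Theorem 2(a)** *For every $\lambda\ge0$, (LP) has a binary solution, obtained by rounding up any solution. Every binary solution $(x^*,y^*)$ solves (IP) for $\bar C_t=\sum_d x^*_{dt}$.*

**Proof** A solution $w$ exists by compactness. Lemma 1 with $c'=c$ and $w'=w$ shows that $\min(1,2w)$ is a solution too. Finitely many such doublings turn $w$ into $\lceil w\rceil$.

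A binary solution $(x^*,y^*)$ satisfies the constraints of (IP) for the stated $\bar C_t$. If $(x,y)$ does too, optimality in (LP) gives

$$v^\top y^*p\le v^\top yp-\sum_t\lambda_t\Big(\sum_d x_{dt}-\bar C_t\Big)\le v^\top yp.\qquad\blacksquare$$

**Theorem 2(b)** *Let $\mu$ be nonincreasing. A feasible $w$ solves (LP) if and only if each $w_t$ minimizes $\langle c_t,\cdot\rangle$ over $P$.*

**Proof** Let $m_t$ be the minimum of $\langle c_t,\cdot\rangle$ over $P$. A feasible point costs at least $\sum_t p_tm_t$, with equality exactly when every column is a minimizer. It remains to attain this bound.

Pick a minimizer $w_t\in P$ for each $t$. For $t=k-2,\dots,1$ in turn, replace $w_t$ by $\min(1,w_t+w_{t+1})$, which is at least $w_{t+1}$. Since $c_t\le c_{t+1}$, it is still a minimizer by Lemma 1. The resulting point is feasible and attains the bound. ∎

**Theorem 2(c)** *Let $\mu$ be nonincreasing. Then $z$ solves (CP) if and only if $W(z)$ solves (LP). Every binary solution of (LP) is the code of an integral solution of (CP).*

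**Proof** Since $u_q=1+\sum_t\operatorname{clip}(u_q-t)$, we have

$$\Phi(z)-\sum_q v_q=\sum_t\langle c_t,W(z)_t\rangle\ge\sum_t m_t.\tag{2}$$

By (b), equality holds exactly when $W(z)$ solves (LP). Every binary solution of (LP) satisfies (1), so it is the code of an integral $z$. One exists by (a). Hence the bound in (2) is attained, and both claims follow. ∎

**Lemma 3** *Let $w$ solve (LP) for some $\lambda\ge0$. Then $w$ also solves (LP) for some $\bar\lambda\ge0$ with $\bar\lambda_t/p_t$ nonincreasing. If $\sum_d x_{dt}$ is strictly decreasing in $t$, then $\lambda_t/p_t$ is itself nonincreasing.*

**Proof** Split the indices $t$ into maximal intervals $B$ on which $x_t$ is constant. By (1), $w_t$ has a constant value $w_B$ on $B$. Merge each interval into one level with

$$p_B=\sum_{t\in B}p_t,\qquad \mu_B=\frac1{p_B}\sum_{t\in B}\lambda_t,\qquad c_B=(-\mu_B\mathbf 1,\,v).$$

The merged program is (LP) restricted to points that are constant on the intervals, so $(w_B)_B$ solves it.

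Let $A$ immediately precede $B$. Overwriting either of $w_A,w_B$ by the other preserves feasibility, so

$$\langle c_A,w_A-w_B\rangle\le0\le\langle c_B,w_A-w_B\rangle .$$

Subtracting gives $(\mu_A-\mu_B)\sum_d(x_{dA}-x_{dB})\ge0$. The sum is positive, so $\mu_A\ge\mu_B$.

Theorem 2(b) for the merged program now shows that each $w_B$ minimizes $\langle c_B,\cdot\rangle$ over $P$. Put $\bar\lambda_t=p_t\mu_B$ for $t\in B$. By Theorem 2(b) again, $w$ solves (LP) for $\bar\lambda$. If $\sum_d x_{dt}$ strictly decreases, all intervals are singletons and $\bar\lambda=\lambda$. ∎

**Lemma 4** *Let $S$ range over a finite family of nonempty subsets of $D$. Let $h_S:[1,k]\to\mathbb R$ be affine on every $[t,t+1]$, and monotone if $|S|>1$. Then $\sum_S\max_{d\in S}h_S(z_d)$ has an integral minimizer on $[1,k]^D$.*

**Proof** After subtracting constants, $h_S(s)=\sum_t a_{St}\operatorname{clip}(s-t)$, where $a_{St}$ is the slope on $[t,t+1]$. Let $m$ be the minimum of $\sum_{S,t}a_{St}y_{St}$ over $x_{dt},y_{St}\in[0,1]$ subject to

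$$x_1\ge\dots\ge x_{k-1}\qquad\text{and}\qquad a_{St}y_{St}\ge a_{St}x_{dt}\ \text{ for } d\in S.$$

Each scalar constraint is void or compares two variables. Doubling as in Theorem 2(a) therefore gives a binary minimizer $(x^*,y^*)$. Put $z^*=1+\sum_t x^*_t$. For $d\in S$ we have $h_S(z^*_d)=\sum_t a_{St}x^*_{dt}\le\sum_t a_{St}y^*_{St}$, so $z^*$ costs at most $m$.

Given any $z\in[1,k]^D$, choose $d(S)\in S$ with $z_{d(S)}$ largest if $h_S$ is nondecreasing, and smallest otherwise. Then $x_{dt}=\operatorname{clip}(z_d-t)$ and $y_{St}=x_{d(S),t}$ satisfy the constraints and have the same cost as $z$. So every $z$ costs at least $m$. ∎
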